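\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}
\DeclareMathOperator{\dist}{dist}

\title{Inflection Points as Barriers for a Block Newton Method\\ in Shallow Neural Network Approximation of 1D Poisson Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cai, Doktorova, Falgout, and Herrera proved local convergence of block Newton (BN) and reduced BN (rBN) methods for one-dimensional shallow ReLU networks. This paper determines what the nonlinear Gauss--Seidel version achieves from a distant starting mesh for the problem $-u''=f$, where $f\in C^3$ has only simple, interior zeros. We assume that neurons are not redistributed, and that either the boundary penalty vanishes or $f$ and the initial mesh are symmetric. Start from a quasi-uniform mesh of $n$ breakpoints, with $n$ large and the moving breakpoints at least $n^{-7/6}$ away from the zeros of $f$. Then no breakpoint ever crosses an inflection point of $u$. This conservation law gives an explicit lower bound for the error of every iterate. The iteration attains the bound asymptotically when the tolerance for fixing neurons tends to zero. For a Runge function of rational width $\varepsilon$ and large $n$, no iterate halves the error of the uniform initial mesh, although optimal breakpoints multiply it by $O(\varepsilon)$. For a singular example and a sequence of values of $n$, the rBN method does not improve on the order of the uniform mesh.
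\end{abstract}

\noindent\textbf{Key words.} Neural network, Free-knot splines, Newton's method, Global behavior, Lower bounds

\section{Introduction}

A shallow ReLU neural network on $I=(0,1)$ with $n$ movable neurons is a function
\[
v(x)=\alpha+\sum_{i=0}^n c_i\max\{0,x-b_i\},\qquad 0=b_0<b_1<\dots<b_n<b_{n+1}=1 .
\]
It is a linear spline with linear parameters $\bc=(c_0,\dots,c_n)$ and free breakpoints $\bb=(b_1,\dots,b_n)$. The possible gain from moving the breakpoints is classical (see, e.g., \cite{BS}). For smooth $u$, the errors in the $H^1$ seminorm on the uniform mesh and on the best mesh are asymptotic to $C_{\rm unif}/n$ and $C_{\rm opt}/n$, where
\begin{equation}\label{constants}
C_{\rm unif}^2=\frac1{12}\int_0^1|u''|^2dx\quad\text{and}\quad C_{\rm opt}^2=\frac1{12}\Bigl(\int_0^1|u''|^{2/3}dx\Bigr)^3 .
\end{equation}
The ratio of these constants can be arbitrarily large. For singular $u$, even the orders differ.

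To realize this gain, Cai, Doktorova, Falgout, and Herrera \cite{CDFH1} introduced a block Newton (BN) method, which alternates between solving for $\bc$ and taking a Newton step for $\bb$. In \cite{CDFH} they proved local convergence to minimizers with positive definite Hessian. Their result includes a reduced method (rBN), which fixes a breakpoint wherever $u''$ is small. Cai and Herrera \cite{CH} have since applied the rBN method to semilinear problems. In practice the iteration starts from the uniform mesh, to which a local theorem does not apply. An experiment in \cite[Section 7.1]{CDFH1} suggested that it can then stall at a local minimizer.

The purpose of this paper is to find out how far the local theory can be made global. We consider the Poisson problem with $u''\in C^3[0,1]$ and nondegenerate interior inflection points. The method is the nonlinear Gauss--Seidel version without redistribution of neurons, with either zero boundary penalty or symmetric data. The inflection points cut $I$ into intervals $I_1,\dots,I_m$. We prove that, for large $n$ and a quasi-uniform initial mesh satisfying a mild separation condition, \emph{the number of breakpoints in each $I_j$ never changes}. Within each $I_j$, the iteration distributes them in an asymptotically optimal way, provided that the tolerance for fixing neurons tends to zero. From the uniform mesh, the best error ever reached is therefore asymptotic to $C_{\rm BN}/n$, where
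\begin{equation}\label{CBN}
C_{\rm BN}^2=\frac1{12}\sum_{j=1}^m\frac{A_j^3}{|I_j|^2}\quad\text{and}\quad A_j=\int_{I_j}|u''|^{2/3}dx .
\end{equation}
This constant can be comparable to $C_{\rm unif}$ while $C_{\rm opt}$ is arbitrarily smaller.

For the Poisson problem, the task amounts to approximating $u'$ by piecewise constants. The BN method is thus related to the algorithms of Lloyd \cite{Lloyd} and Baines \cite{Baines}. Tourigny and Baines \cite{TB} proved convergence of the latter under assumptions on the approximated function. Caglioti, Golse, and Iacobelli \cite{CGI} connected the gradient flow for quantization of a positive density with a parabolic equation; that setting corresponds to $u''\ne0$. Magueresse and Badia \cite{MB} analyzed alternating schemes under a directional convexity condition. We know of no earlier result on the global behavior of the BN iteration in the presence of inflection points.

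The difficulty is that the Newton step divides by $u''$. On a uniform mesh of size $h$, a breakpoint at distance $\theta h$ from an inflection point moves by about $h/(6\theta)$, so it may jump over many neighbors. We control such jumps for all time through a family of counting inequalities, which needs neither a decreasing energy nor a preserved ordering. The argument is a discrete relative of Kruzhkov's two-point comparison for parabolic gradient bounds (see \cite{AC}).

Section~\ref{sec:method} writes the method as an explicit map of the breakpoints. Section~\ref{sec:analysis} proves the conservation law and finds the limiting error. Section~\ref{sec:apps} treats the uniform initial mesh and two examples, and Section~\ref{sec:conc} concludes.

\section{Block Newton Method}\label{sec:method}

With unit diffusion and no reaction, the functional of \cite{CDFH} is
\[
J(v)=\frac12\int_0^1(v')^2dx-\int_0^1fv\,dx+\frac\gamma2\bigl(v(1)-\beta\bigr)^2,\qquad v(0)=\alpha .
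\]
A penalty $\gamma>0$ imposes a Dirichlet condition at $x=1$ weakly, and $\gamma=0$ gives a Neumann condition. Let $u$ be the minimizer in $H^1(I)$ and put $w=u''=-f$. Then
\begin{equation}\label{energy}
J(v)-J(u)=\tfrac12|v-u|_1^2+\tfrac\gamma2\bigl(v(1)-u(1)\bigr)^2 ,
\end{equation}
where $|\cdot|_1$ is the $H^1$ seminorm. For given $\bb$, the interpolant $\Pi_\bb u$ minimizes both terms. Hence
\[
e(\bb)=|u-\Pi_\bb u|_1
\]
is the least error of a network with breakpoints $\bb$, and the global minimizers of $J$ among networks minimize $e$.

One step of the rBN method with nonlinear Gauss--Seidel outer iteration \cite[Section 4.4]{CDFH} first minimizes $J$ over $\bc$. It then takes a Newton step for the breakpoints with $|w(b_i)|>\tau_2$, leaves the others fixed, and sorts the result. Here $\tau_2\ge0$ is a tolerance, and $\tau_2=0$ includes the unreduced BN method. Neurons that leave $I$ or have $|c_i|<\tau_1$ are redistributed. \emph{Throughout this paper $\tau_1=0$}, and it will be shown that no neuron leaves $I$.

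For $w(b)\neq0$, define
\[
M(b,y)=b+\frac1{w(b)}\Bigl(\frac{u(y)-u(b)}{y-b}-u'(b)\Bigr),\qquad M(b,b)=b,
\]
and let
\[
T(b_-,b,b_+)=\tfrac12\bigl(M(b,b_-)+M(b,b_+)\bigr),\qquad T_i=T(b_{i-1},b_i,b_{i+1}).
\]

\begin{lemma}\label{lem:step}
Assume that $\gamma=0$, or that $f(1-x)=f(x)$ and the mesh is symmetric about $1/2$. If the rBN step is defined, then it moves each $b_i$ with $|w(b_i)|>\tau_2$ to $T_i$. In the second case the new mesh is again symmetric.
\end{lemma}

\begin{proof}
The linear solve produces $\Pi_\bb u$. Let $\bar m_i$ be the mean of its two slopes at $b_i$; their difference is $c_i$. By \eqref{energy}, the gradient in $\bb$ has the entries $c_i(u'(b_i)-\bar m_i)$, and the Hessian in $\bb$ has the entries $c_iw(b_i)\delta_{ij}+\gamma c_ic_j$. The Newton equations for the moving breakpoints are thus
\begin{equation}\label{newton}
c_i\Bigl(w(b_i)p_i+\gamma\sum_jc_jp_j\Bigr)=c_i\bigl(\bar m_i-u'(b_i)\bigr).
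\end{equation}
They are solved by $p_i=T_i-b_i$ whenever $\gamma\sum_jc_jp_j=0$ for this vector. In the symmetric case the sum vanishes because $c_{n+1-i}=c_i$ and $p_{n+1-i}=-p_i$.
\end{proof}

We therefore study the iteration
\begin{equation}\label{iter}
\bb^{k+1}=\operatorname{sort}\Bigl(b_i^k+\eta_i^k\bigl(T_i(\bb^k)-b_i^k\bigr)\Bigr)_{i=1}^n,\qquad 0\le\eta_i^k\le1,
\end{equation}
in which breakpoints at zeros of $w$ stay fixed. The step lengths $\eta_i^k$ are arbitrary. The rBN method takes $\eta_i^k=1$ if $|w(b_i^k)|>\tau_2$, and $\eta_i^k=0$ otherwise. Formula \eqref{iter} remains meaningful when two breakpoints coincide or the matrix in \eqref{newton} is singular, and we use it as the definition in those cases. Under the hypothesis of Lemma~\ref{lem:step}, our results hold for the original algorithm for as long as it is defined.

\section{Convergence Analysis}\label{sec:analysis}

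This section uses the following assumptions.
\begin{itemize}
\item \textbf{Nondegeneracy Assumption:} $w\in C^3[0,1]$, its zero set $Z$ is a nonempty subset of $(0,1)$, and $w'\ne0$ on $Z$.
\item \textbf{Initial Mesh Assumption:} the cells of $\bb^0$ have lengths between $1/(C_0n)$ and $C_0/n$, and every $b_i^0\notin Z$ satisfies $\dist(b_i^0,Z)\ge n^{-7/6}$.
\end{itemize}
The components $I_1,\dots,I_m$ of $I\setminus Z$ are called \emph{arcs}. Unless indicated otherwise, constants depend only on $w$ and $C_0$. Every one-sided statement has a mirror image under $x\mapsto1-x$. Put
\[
\delta(x)=\dist(x,Z),\qquad \Phi(x)=\int_0^x|w|^{2/3}dt,\qquad Y(x)=\dist\bigl(\Phi(x),\Phi(Z)\bigr).
\]
The \emph{$\Phi$-length} of $[x,y]$ is $\Phi(y)-\Phi(x)$. Since the zeros are simple,
\begin{equation}\label{scales}
|w|\asymp\delta,\qquad Y\asymp\delta^{5/3},\qquad |y-x|\le C|\Phi(y)-\Phi(x)|^{3/5}.
\end{equation}

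\subsection{The Newton Step}

First, we describe one step near an inflection point.

\begin{lemma}\label{lem:near}
Let $b\in[0,1]\setminus Z$, $y\in[0,1]$, and $z\in Z$.
\begin{itemize}
\item[\rm(a)] $|M(b,y)-b|\le|y-b|+C|y-b|^2/\delta(b)$.
\item[\rm(b)] There is a constant $\rho>0$, less than a quarter of the length of every arc, such that
\[
M(b,y)\ge\tfrac12\bigl(b+\max\{y,z\}\bigr)\quad\text{if } 0<b-z<\rho\text{ and }|y-b|<\rho .
\]
\item[\rm(c)] As $\epsilon\to0$, uniformly for $(s,t)$ in compact subsets of $(0,\infty)\times\mathbb R$,
\[
\frac{M(z+\epsilon s,z+\epsilon t)-z}{\epsilon}\longrightarrow M_0(s,t):=\frac16\Bigl(4s+t+\frac{t^2}s\Bigr).
\]
\end{itemize}
\end{lemma}

\begin{proof}
By Taylor's formula, for some $\xi$ between $b$ and $y$,
\[
M(b,y)=\frac{b+y}2+\frac{w'(\xi)}{6w(b)}(y-b)^2 .
\]
This gives (a). As $b,y\to z$, we have $(b-z)w'(\xi)/w(b)\to1$, which gives (c). For (b), choose $\rho$ so that this quotient is at least $3/4$. With $s=b-z$ and $t=y-z$,
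\[
M(b,y)-z\ge\frac{s+t}2+\frac{(t-s)^2}{8s}=\frac s2+\frac{(t+s)^2}{8s},
\]
which is at least $(s+t)/2$ and at least $s/2$.
\end{proof}

Away from $Z$, the step is nearly a step of the heat equation in the coordinate $\Phi$.

\begin{lemma}\label{lem:heat}
There is a constant $\epsilon_0>0$ with the following property. Let $b_-\le b\le b_+$ with $b\notin Z$, and put $d_\pm=|\Phi(b_\pm)-\Phi(b)|$. Suppose that $d=\max\{d_-,d_+\}\le\epsilon_0Y(b)$. Then $T=T(b_-,b,b_+)$ lies in $[\frac12(b_-+b),\frac12(b+b_+)]$, and
\[
\Phi(T)=\Phi(b)+\mu(d_+-d_-)+O\Bigl(\frac{d^4}{Y(b)^3}\Bigr),\qquad \mu=\frac14+O\Bigl(\frac d{Y(b)}\Bigr)\in\Bigl[\frac15,\frac13\Bigr].
\]
\end{lemma}

\begin{proof}
Write $\delta=\delta(b)$. On the part of $|s|\le1/2$ where it is defined, $W(s)=w(b+\delta s)/w(b)$ is bounded in $C^3$ and bounded below by a positive constant, uniformly in $b$. Let $N=\delta|w(b)|^{2/3}\asymp Y(b)$, and define
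\begin{align*}
\phi(s)&=\frac{\Phi(b+\delta s)-\Phi(b)}N=\int_0^sW(t)^{2/3}dt,\\
\psi(s)&=\frac{2\bigl(M(b,b+\delta s)-b\bigr)}\delta=2s\int_0^1(1-t)W(st)\,dt .
\end{align*}
For small $s$ we have $0<\psi(s)/s<2$. Thus $M(b,b_\pm)$ lies between $b$ and $b_\pm$, which proves the first assertion.

Both $\phi$ and $\psi$ have the Taylor polynomial $s+\frac13W'(0)s^2$ of degree two. Hence $\psi=\phi+\kappa\phi^3+O(\phi^4)$ with a bounded coefficient $\kappa=\kappa(b)$. Writing $\hat d_\pm=d_\pm/N$ and $\hat d=d/N$, we obtain
\[
\frac{4(T-b)}\delta=\hat d_+-\hat d_-+\kappa(\hat d_+^3-\hat d_-^3)+O(\hat d^4)=(\hat d_+-\hat d_-)\bigl(1+O(\hat d^2)\bigr)+O(\hat d^4).
\]
Applying $\phi$ to $(T-b)/\delta$ multiplies it by $1+O(\hat d)$, and the lemma follows.
\end{proof}

The next lemma replaces Lemma~\ref{lem:heat} in the first few cells next to $Z$. Let $T_0$ be defined as $T$, with $M_0$ in place of $M$.

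\begin{lemma}\label{lem:model}
Let $b>0$, $0<t_-\le1$, $t_+>0$, and $b_\pm=b(1\pm t_\pm)^{3/5}$. Then
\[
T_0(b_-,b,b_+)<b\ \text{ if }t_+\le t_-,\qquad T_0(b_-,b,b_+)>b\ \text{ if }t_+-t_->t_-^4/9 .
\]
\end{lemma}

\begin{proof}
With $G(t)=(1+t)^{3/5}+(1+t)^{6/5}-2$, we have $12(T_0/b-1)=G(t_+)+G(-t_-)$. The inequality of arithmetic and geometric means gives
\[
G'(t)=\tfrac35\bigl[(1+t)^{-2/5}+2(1+t)^{1/5}\bigr]\ge\tfrac95 .
\]
For even $k\ge2$, the coefficient of $t^k$ in the even function $G(t)+G(-t)$ is
\[
\frac{12}{25\,k!}\Bigl[\prod_{j=2}^{k-1}\bigl(j-\tfrac65\bigr)-\prod_{j=2}^{k-1}\bigl(j-\tfrac35\bigr)\Bigr].
\]
It vanishes for $k=2$ and is negative for $k\ge4$. Since $G(1)+G(-1)=2^{3/5}+2^{6/5}-4>-1/5$, it follows that $-t^4/5\le G(t)+G(-t)<0$ on $(0,1]$. Use this at $t=t_-$, together with $G'\ge9/5$.
\end{proof}

\subsection{A Conservation Law}

Let $\Lambda=C_0\max|w|^{2/3}/n$, which bounds the $\Phi$-length of every initial cell. For an arc $(z,z')$ of $\Phi$-length $A$, put
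\[
P=\lfloor A/\Lambda\rfloor\quad\text{and}\quad\chi(x)=P\,\frac{\Phi(x)-\Phi(z)}A .
\]
The coordinate $\chi$ runs from $0$ to $P$ along the arc. Its unit has $\Phi$-length between $\Lambda$ and $(1+o(1))\Lambda$. For $1\le p\le P-1$, define reference points $\ell_p<r_p$ by
\[
\chi(\ell_p)=p-g_p,\qquad\chi(r_p)=p+g_p,\qquad g_p=\tfrac13\bigl(2-p^{-1/2}-(P-p)^{-1/2}\bigr)\in\bigl(0,\tfrac23\bigr).
\]
Reflection exchanges $\ell_p$ and $r_{P-p}$. Because the second derivative of $p^{-1/2}$ is convex,
\begin{equation}\label{concave}
g_{p-1}-2g_p+g_{p+1}\le-\tfrac14\min\{p,P-p\}^{-5/2}\quad\text{for }2\le p\le P-2 .
\end{equation}

Consider the following density and separation conditions on a mesh. Breakpoints are counted with multiplicity, and $\kappa_0=\min\{1/C_0,\rho/2\}$.
\begin{itemize}
\item[(D)] In every arc and for all $p\le q$, the interval $[\ell_p,r_q]$ contains at least $q-p-1$ breakpoints.
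\item[(S)] If $z\in Z$ is an endpoint of an arc, then the $i$th breakpoint of that arc, counted from $z$, has distance at least $a_i=n^{-7/6}+\kappa_0(i-1)/n$ from $z$.
\end{itemize}
The initial mesh satisfies both. A subinterval of an arc with $\chi$-length $5$ contains some $[\ell_p,r_{p+2}]$ in its interior. Hence (D) and \eqref{scales} imply that
\begin{equation}\label{cells}
\Phi(b_{i+1})-\Phi(b_i)\le C/n\quad\text{and}\quad b_{i+1}-b_i\le Cn^{-3/5}\qquad(0\le i\le n).
\end{equation}

\begin{lemma}\label{lem:barrier}
Let $n$ be sufficiently large, and let $b_-\le b\le b_+$ be consecutive points of a mesh satisfying {\rm(D)}. Suppose that, in some arc and for some $3\le q\le P-1$,
\[
\ell_1\le b\le r_q,\qquad b_-\le r_{q-1},\qquad\text{and, if }q\le P-2,\quad b_+\le r_{q+1}.
\]
Then $T=T(b_-,b,b_+)\le r_q$.
\end{lemma}

\begin{proof}
We first claim that $|\chi(T)-\chi(b)|\le C_1$ for a constant $C_1$. If Lemma~\ref{lem:heat} applies, this follows from \eqref{cells}. Otherwise $Y(b)\asymp\Lambda$, since $b\in[\ell_1,r_{P-1}]$. Then $\delta(b)\asymp n^{-3/5}$, and Lemma~\ref{lem:near}(a) places $T$ within $Cn^{-3/5}$ of the same zero as $b$. This proves the claim, and we may assume that $\chi(b)\ge q-C_1$. Put $R=Y(r_q)/\Lambda$, and let $R_0$ be a large constant.

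\emph{Case 1: $R\ge R_0$.} Then $Y(b)\ge R\Lambda/2$, and Lemma~\ref{lem:heat} gives
\[
\chi(T)=\mu\chi(b_-)+(1-2\mu)\chi(b)+\mu\chi(b_+)+O(R^{-3}).
\]
If $q\le P-2$, then $\min\{q,P-q\}\le2R$. The hypotheses and \eqref{concave} yield
\[
\chi(T)\le\chi(r_q)-\tfrac1{20}(2R)^{-5/2}+CR^{-3}<\chi(r_q)
\]
for large $R_0$. If $q=P-1$, then $z'=1$ and $\chi(b_+)\le P$. The same argument works with $g_P=0$, because $g_{P-2}-2g_{P-1}\to-1/(3\sqrt2)$. Now fix $R_0$.

If $R<R_0$, then either $z\in Z$ and $q$ is bounded, or $z'\in Z$ and $P-q$ is bounded. Suppose that there were counterexamples with $n\to\infty$. Measure signed distances from the zero into the arc, and rescale so that the first unit of $\chi$ has length one. A point $t$ units of $\chi$ away from the zero then has distance $t^{3/5}+o(1)$. Along a subsequence, the bounded index is constant and the rescaled points converge. We denote the limits by the same letters, and note that $b>0$. By Lemma~\ref{lem:near}(c), it suffices to prove the corresponding strict inequality for $T_0$.

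\emph{Case 2: $z\in Z$ and $q$ is fixed.} The limiting reference points are
\[
\ell_p=L_p^{3/5},\quad L_p=p-\frac23+\frac1{3\sqrt p},\qquad r_p=U_p^{3/5},\quad U_p=p+\frac23-\frac1{3\sqrt p}.
\]
If $b\in[\ell_p,\ell_{p+1})$ before the limit, then (D) gives $b_+\le r_{p+3}$. Since $L_p\ge pL_1$ and $U_{p+3}\le pU_4$, we obtain $b_+/b\le r_4/\ell_1$. Concavity of $U_p$ gives $b_+/r_q\le r_{q+1}/r_q\le r_4/r_3$. If $b_-<0$, then (D) in the adjacent arc gives $|b_-|\le r_3$; otherwise $0\le b_-\le b$. Altogether,
\[
\frac{b_\pm^2}{b\,r_q}\le\frac{r_4^2}{\ell_1r_3}=\Bigl(\frac{U_4^2}{L_1U_3}\Bigr)^{3/5}<9^{3/5}<4,
\]
where $L_1=2/3$, $U_3>3.47$, and $U_4=9/2$. It follows that
\[
M_0(r_q,b_\pm)-M_0(b,b_\pm)=\frac{r_q-b}6\Bigl(4-\frac{b_\pm^2}{b\,r_q}\Bigr)\ge0 .
\]
The function $M_0(r_q,\cdot)$ increases on $[0,\infty)$ and is at most $M_0(r_q,0)$ on $[-r_q,0]$. Hence
\[
T_0(b_-,b,b_+)\le T_0(r_{q-1},r_q,r_{q+1})<r_q,
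\]
where the last step uses Lemma~\ref{lem:model} and the concavity of $U_p$.

\emph{Case 3: $z'\in Z$ and $p=P-q$ is fixed.} The orientation is now reversed, so we exchange the names of $b_-$ and $b_+$. The hypotheses become $b\ge\ell_p$, $b_+\ge\ell_{p+1}$, and, for $p\ge2$, $b_-\ge\ell_{p-1}$. We must show that $T_0>\ell_p$. The function $M_0(s,t)$ increases in $t\ge0$ and in $s\ge t/2$. Moreover, $\ell_{p+1}/\ell_p\le(5/2)^{3/5}<2$. For $p\ge2$, we conclude that $T_0(b_-,b,b_+)\ge T_0(\ell_{p-1},\ell_p,\ell_{p+1})$. In the notation of Lemma~\ref{lem:model}, these three points have $t_-\le1/L_p$ and
\[
t_+-t_-\ge\frac{p^{-5/2}}{4L_p}>\frac1{9L_p^4},
\]
because $L_p\ge3p/4$ for $p\ge2$. Thus $T_0>\ell_p$.

For $p=1$, we use $M_0(b,t)\ge5b/8$ for all real $t$, and $\ell_2/\ell_1=1.671\ldots>5/3$. These give
\[
2T_0\ge\bigl(\tfrac58+M_0(1,\tfrac53)\bigr)\ell_1=\bigl(\tfrac58+\tfrac{38}{27}\bigr)\ell_1>2\ell_1 . \qedhere
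\]
\end{proof}

We can now prove the conservation law.

\begin{theorem}\label{thm:cons}
Under the two assumptions of this section, there is an $n_0=n_0(w,C_0)$ such that the following holds for $n\ge n_0$ and all step lengths $\eta_i^k\in[0,1]$. The iteration \eqref{iter} is defined for all $k$, every iterate satisfies {\rm(D)} and {\rm(S)}, and every breakpoint outside $Z$ remains in the arc where it started.
\end{theorem}

\begin{proof}
Let the current mesh satisfy (D) and (S), and fix an arc $(z,z')$. By Lemma~\ref{lem:near}(a), \eqref{cells}, and (S),
\begin{equation}\label{small}
|T_i-b_i|\le C\bigl(n^{-3/5}+n^{-6/5}n^{7/6}\bigr)\le Cn^{-1/30}\quad\text{for all }b_i\notin Z.
\end{equation}

Suppose that $z\in Z$. Let $x_i$ be the $i$th breakpoint of the arc, and let $x_i'$ be its image under $T$. If $x_i-z\ge\rho$, then \eqref{small} gives $x_i'-z\ge3\rho/4\ge a_i$. Otherwise, with $a_0=0$, Lemma~\ref{lem:near}(b) gives
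\[
x_i'-z\ge\tfrac14(a_{i-1}+2a_i+a_{i+1})\ge a_i,
\]
since the sequence $(a_i)_{i\ge0}$ is convex for large $n$. These bounds survive damping. They also survive sorting, because $a_i$ increases with $i$. If instead $z=0$, the breakpoints near $0$ remain positive by Lemma~\ref{lem:heat}, and the others by \eqref{small}. The same holds at $z'$. Thus no breakpoint leaves its arc, and (S) is preserved.

It remains to verify (D). Let $i_p=\min\{i:b_i\ge\ell_p\}$ and $j_q=\max\{j:b_j\le r_q\}$. For $p\le q$, the interval $[\ell_p,r_q]$ contains $j_q-i_p+1$ breakpoints, so (D) reads
\begin{equation}\label{count}
j_q-q\ge i_p-p-2\qquad(p\le q).
\end{equation}
Only the case $q\ge p+2$ needs proof. With $p'$ and $q'$ restricted to $\{1,\dots,P-1\}$, put
\[
i^*=p+\max_{|p'-p|\le1}(i_{p'}-p')\quad\text{and}\quad j^*=q+\min_{|q'-q|\le1}(j_{q'}-q').
\]
Here $p'\le q'$ always, so \eqref{count} gives $j^*-i^*+1\ge q-p-1$. For $i^*\le i\le j^*$ and $s\in\{-1,0,1\}$, we have $b_{i+s}\ge\ell_{p+s}$ and $b_{i+s}\le r_{q+s}$ whenever the reference point is defined. Lemma~\ref{lem:barrier} and its mirror image give $T_i\in[\ell_p,r_q]$. Since also $b_i\in[\ell_p,r_q]$, each of these breakpoints stays in $[\ell_p,r_q]$ for every step length. Hence (D) is preserved, and the theorem follows by induction.
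\end{proof}

\begin{remark}\label{rem:gamma}
For $\gamma>0$, the conservation law can fail for the rBN method without symmetry. Take $w=t+Bt^3$ with $t=x-\frac13$, where $B>0$ is chosen so that $\frac\gamma{1+\gamma}(w(1)-w(0))=2$. Use the uniform mesh with $h=1/(n+1)$, $n$ divisible by $3$, and $\tau_2=0$. Then $c_i=h\,w(b_i)(1+O(h))$ and $\bar m_i-u'(b_i)=h^2w'(b_i)/6+O(h^4)$. Dividing \eqref{newton} by $w(b_i)$ and summing gives $\gamma\sum_jc_jp_j=h^2/3+o(h^2)$. Therefore
\[
p_i=\frac{h^2\bigl(w'(b_i)-2+o(1)\bigr)}{6w(b_i)},
\]
and the breakpoint $\frac13-\frac h3$ moves to $\frac13+\frac h6+o(h)$.
\end{remark}

\subsection{The Limiting Error}

Let $n_j\asymp n$ be the number of initial breakpoints in $I_j$. With $A_j$ as in \eqref{CBN}, put
\[
E_n^2=\frac1{12}\sum_{j=1}^m\frac{A_j^3}{n_j^2}.
\]

\begin{theorem}\label{thm:error}
Under the two assumptions of this section, the iteration \eqref{iter} has the following properties as $n\to\infty$.
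\begin{itemize}
\item[\rm(a)] Uniformly over all step lengths in $[0,1]$, we have $\inf_{k\ge0}e(\bb^k)\ge(1-o(1))E_n$.
\item[\rm(b)] Suppose that $\eta_i^k=1$ whenever $|w(b_i^k)|>\tau_2$, where $\tau_2=\tau_2(n)\to0$. If $k_n/n^2\to\infty$, then $e(\bb^k)=(1+o(1))E_n$ uniformly for $k\ge k_n$.
\end{itemize}
\end{theorem}

\begin{proof}
On a cell $K$ of length $h$ and $\Phi$-length $d$, the squared error is
\[
e_K^2=\frac1{2h}\int_K\int_K\bigl(u'(x)-u'(y)\bigr)^2dx\,dy\in\Bigl[\frac{h^3}{12}\min_Kw^2,\ \frac{h^3}{12}\max_Kw^2\Bigr].
\]
By \eqref{scales} and \eqref{cells}, for every fixed $\epsilon>0$,
\begin{equation}\label{cellerror}
e_K^2\le Cd^3\ \text{ on all cells},\qquad e_K^2=(1+o(1))\frac{d^3}{12}\ \text{ if }K\subset\{\delta\ge\epsilon\}.
\end{equation}
By Theorem~\ref{thm:cons}, at most $n_j+1$ cells lie in $\overline{I_j}\cap\{\delta\ge\epsilon\}$. Their total $\Phi$-length is at least $A_j-C\epsilon-C/n$. H\"older's inequality bounds the sum of $d^3$ over these cells from below by $(A_j-C\epsilon-C/n)^3/(n_j+1)^2$. Summing over $j$ and letting $\epsilon\to0$ proves (a).

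For (b), fix an arc $(z,z')$ of $\Phi$-length $A$ with breakpoints $x_1^k\le\dots\le x_\nu^k$, and let
\[
v_i^k=\Phi(x_i^k)-\Phi(z)-Ai/\nu .
\]
By \eqref{cells},
\begin{equation}\label{lip}
|v_{i+1}^k-v_i^k|\le C/n\quad\text{and}\quad|v_i^k|\le C\min\{i,\nu+1-i\}/n .
\end{equation}
Fix a small $\epsilon>0$, and call $i$ \emph{interior} if $\epsilon\nu\le i\le(1-\epsilon)\nu$. By (S), an interior breakpoint has $\delta\ge\kappa_1\epsilon$ for a constant $\kappa_1>0$, so it takes the full step when $n$ is large. Sorting does not change its index. Indeed, the breakpoints with $\delta\ge\kappa_1\epsilon/2$ keep their order by Lemma~\ref{lem:heat}, and the others move by $o(1)$ by \eqref{small}. With $\Delta$ denoting the second difference in $i$, Lemma~\ref{lem:heat} therefore gives
\begin{equation}\label{heat}
v_i^{k+1}=v_i^k+\mu_i^k\Delta v_i^k+O_\epsilon(n^{-4}),\qquad\mu_i^k=\tfrac14+O_\epsilon(1/n),
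\end{equation}
for all interior $i$.

First, we show that $v^k$ becomes small. At the other indices, \eqref{lip} gives $|v_i^k|\le C_2\epsilon$ with $C_2$ independent of $\epsilon$. Let $B_k\ge0$ be the least number such that $|v_i^k|\le C_2\epsilon+B_k\,i(\nu-i)$ for all $i$. Then $B_0=O_\epsilon(n^{-2})$. Up to its remainder, \eqref{heat} takes a convex combination, and $\Delta[i(\nu-i)]=-2$. Hence
\[
B_{k+1}\le(1-\nu^{-2})B_k+O_\epsilon(n^{-6}),\qquad\text{so}\qquad\max_i|v_i^k|\le C_2\epsilon+C_\epsilon\bigl(e^{-k/n^2}+n^{-2}\bigr).
\]
Since $\epsilon$ is arbitrary, $\max_i|v_i^k|\to0$ uniformly for $k\ge k_n/2$.

Next, we pass to differences. Choose a smooth $\zeta$ supported in $(\epsilon,1-\epsilon)$ and equal to one on $[2\epsilon,1-2\epsilon]$. Extend $V_i^k=\zeta(i/\nu)v_i^k$ by zero to $\mathbb Z$. By \eqref{lip} and \eqref{heat},
\[
V^{k+1}=V^k+\tfrac14\Delta V^k+O_\epsilon(n^{-2})\quad\text{on }\mathbb Z.
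\]
The kernel of $(1+\frac14\Delta)^s$ is $4^{-s}\binom{2s}{s+i}$. It is unimodal, so its first difference has $\ell^1$ norm $2\cdot4^{-s}\binom{2s}s\le2(s+1)^{-1/2}$. For fixed $\sigma>0$, Duhamel's formula over the last $t=\lfloor\sigma^2n^2\rfloor$ steps yields
\[
n\max_i|V_{i+1}^k-V_i^k|\le\frac2\sigma\max_i|V_i^{k-t}|+C_\epsilon\sigma .
\]
Let $n\to\infty$ and then $\sigma\to0$. Uniformly for $k\ge k_n$, the cells with $3\epsilon\nu\le i\le(1-3\epsilon)\nu$ then have $\Phi$-length $(1+o(1))A/\nu$. By \eqref{cellerror}, they contribute at most $(1+o(1))A^3/(12\nu^2)$ to $e(\bb^k)^2$. The remaining $O(\epsilon n)$ cells meeting the arc contribute $O(\epsilon n^{-2})$. Summing over the arcs and letting $\epsilon\to0$ gives the upper bound matching (a).
\end{proof}

\section{Applications}\label{sec:apps}

In this section the rBN method starts from the uniform mesh $b_i^0=i/(n+1)$.

\subsection{Smooth Solutions}

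If all points of $Z$ are rational, the uniform mesh satisfies the Initial Mesh Assumption for all large $n$. In general it does so for a set of $n$ of density one, because $(n+1)z$ is equidistributed modulo one for irrational $z$. Call such $n$ \emph{admissible}.

\begin{corollary}\label{cor:uniform}
Let the Nondegeneracy Assumption hold, and suppose that $\gamma=0$ or $f(1-x)=f(x)$. As $n\to\infty$ through admissible values,
\[
\inf_ke(\bb^k)\ge(1-o(1))\,C_{\rm BN}/n
\]
for every choice of $\tau_2\ge0$, with asymptotic equality if $\tau_2\to0$. If the ratios $A_j/|I_j|$ are not all equal, then for large admissible $n$ the iterates do not converge to a global minimizer.
\end{corollary}

\begin{proof}
Since $n_j/n\to|I_j|$, the first assertion follows from Lemma~\ref{lem:step} and Theorem~\ref{thm:error}. By H\"older's inequality, $(\sum_jA_j)^3\le\sum_jA_j^3/|I_j|^2$, with equality only if the ratios agree. Otherwise $C_{\rm BN}>C_{\rm opt}$. By \eqref{cellerror}, the mesh with cells of equal $\Phi$-length has the smaller error $(1+o(1))C_{\rm opt}/n$.
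\end{proof}

\subsection{A Runge Function}

The loss in Corollary~\ref{cor:uniform} is unbounded, even for analytic solutions with two inflection points.

\begin{corollary}\label{cor:runge}
Let $\varepsilon\in(0,1/2)$ be rational, and let
\[
f(x)=-\frac{d^2}{dx^2}\,U\Bigl(\frac{x-1/2}\varepsilon\Bigr),\qquad U(t)=\frac1{3+t^2}.
\]
For all $n\ge n_0(\varepsilon)$, $\gamma\ge0$, and $\tau_2\ge0$,
\[
\inf_ke(\bb^k)\ge0.59\,e(\bb^0),\qquad\text{whereas}\qquad\inf_\bb e(\bb)\le C\varepsilon\,e(\bb^0)
\]
with an absolute constant $C$.
\end{corollary}

\begin{proof}
We have $U''=6(t^2-1)/(3+t^2)^3$, so $f$ is symmetric and $Z=\{\frac12\pm\varepsilon\}$. On $[-1,1]$, the function $|U''|$ is at most $2/9$ and has integral $1/4$. Hence $(\int_{-1}^1|U''|^{2/3}dt)^3\ge(1/4)^3\cdot9/2=9/128$. The middle arc alone gives $12\,C_{\rm BN}^2\ge\frac9{512}\varepsilon^{-3}$. By Plancherel's theorem,
\[
12\,C_{\rm unif}^2\le\varepsilon^{-3}\int_{\mathbb R}(U'')^2dt=\frac{\sqrt3\,\pi}{108}\,\varepsilon^{-3}.
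\]
Thus $(C_{\rm BN}/C_{\rm unif})^2>0.3488>0.59^2$. Finally, $|U''|^{2/3}$ is integrable on $\mathbb R$, so $C_{\rm opt}^2\le C\varepsilon^{-1}$, while $C_{\rm unif}^2\asymp\varepsilon^{-3}$.
\end{proof}

\subsection{A Point Singularity}

The example that motivates free breakpoints in \cite{CDFH} is a power $x^s$. The next result shows that a solution obeying the same bound on $u''$ can lose the whole gain in order. It uses the rule of the rBN method that fixes breakpoints at zeros of $u''$.

\begin{corollary}\label{cor:sing}
Let $1/2<s<1$ and $\alpha=0$. There are an integer $Q\ge3$ and an $f\in C(0,1]$ with $|f(x)|\le x^{s-2}$ such that, for $n+1=Q^K$, $K\ge1$, and all $\gamma,\tau_2\ge0$,
\[
\inf_ke(\bb^k)\ge C^{-1}n^{-(s-1/2)},\qquad\text{whereas}\qquad\inf_\bb e(\bb)\le Cn^{-1}.
\]
\end{corollary}

\begin{proof}
Take $Q$ large and odd, put $z_j=Q^{-j}$, and define
\[
f(x)=(-1)^jz_j^{s-2}\sin\Bigl(\pi\frac{x-z_{j+1}}{z_j-z_{j+1}}\Bigr)\quad\text{on }[z_{j+1},z_j],\qquad j\ge0 .
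\]
Then $|u'|\le Cx^{s-1}$ and $u\in H^1(I)$, so \eqref{energy} and \eqref{newton} remain valid. The points $z_1,\dots,z_K$ are initial breakpoints at zeros of $f$, and they stay fixed. For $j<K$, both $f$ and the mesh on $[z_{j+1},z_j]$ are symmetric about its midpoint. As in Lemma~\ref{lem:step}, the penalty term in \eqref{newton} vanishes and this symmetry persists, as long as the breakpoints remain in their intervals.

They do remain there. The interval $[z_{j+1},z_j]$ has an even number $N\ge Q-1$ of initial cells. The map $T$ commutes with affine changes of variable and is unchanged when $w$ is multiplied by a nonzero constant. The breakpoints of this interval therefore move like those of the arc $(\frac14,\frac34)$ for $w=\cos2\pi x$, started from the uniform mesh of $2N$ cells, with step lengths in $\{0,1\}$. Theorem~\ref{thm:cons} applies to that problem once $Q$ is large.

Consequently $(0,z_K)$ is a cell of every iterate. Since $f(x/Q)=-Q^{2-s}f(x)$, the error on this cell is a fixed positive multiple of $z_K^{s-1/2}=(n+1)^{-(s-1/2)}$. On the other hand, take $b_i=(i/(n+1))^\theta$ with $\theta(2s-1)=3$. The bounds on $u'$ and $u''$ show that each cell has squared error $O(n^{-3})$, so $e(\bb)=O(1/n)$.
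\end{proof}

\section{Conclusion}\label{sec:conc}

For the Poisson problems considered here, and without redistribution of neurons, the BN and rBN methods conserve the number of breakpoints between consecutive inflection points. The local convergence theorems of \cite{CDFH} therefore cannot be extended to convergence from the uniform mesh to a global minimizer, or even to an error within a universal factor of the best one. The result also identifies a remedy. By Theorem~\ref{thm:error}(b), an initial mesh satisfying our assumption, with $n_j$ asymptotically proportional to $\int_{I_j}|f|^{2/3}dx$, leads to the optimal constant $C_{\rm opt}$.

We have not quantified $n_0$, and Theorem~\ref{thm:error}(b) concerns the error rather than convergence of the parameters. The analysis does not cover $\tau_1>0$, steps longer than the Newton step, the linear Gauss--Seidel and Jacobi versions, variable diffusion, reaction terms, or least-squares approximation. For a positive penalty with nonsymmetric data, Remark~\ref{rem:gamma} shows that crossings occur. Whether enough of them occur to change the limiting constant remains open.

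\end{document}
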